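# Iterated Reinterpretation with Guarded Bridging Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinterpretation operator revises an ontology by renaming symbols uniformly and adding the trigger together with bridging axioms. Özçep (2016) showed that his operators can violate each of the four Darwiche–Pearl postulates. We determine which bridging axioms are needed to fulfill them. For Boolean ontologies, which consist of quantifier-free concept inclusions and Boolean ABoxes, we construct a uniform operator that fulfills all four postulates, vacuity and the supplementary AGM postulates. It renames at every step and may bridge to any earlier copy of the vocabulary. The number of symbols in each step's bridging axioms is polynomial in the size of the vocabulary alone.

Three results show how far this can be improved. First, a Boolean constraint language with constants can supply the bridging axioms for all vocabularies if and only if it is not Horn, dual Horn, Krom or affine. Second, for $\mathcal{ALC}$ the bridging axioms of two steps must in the worst case have length proportional to the initial ontology. Third, adding the independence postulate forces worst-case length exponential in the number of ground atoms.

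## 1 Introduction

A receiver who integrates a stream of triggers from another ontology may wish to keep every axiom she has ever held. Reinterpretation (Eschenbach and Özçep 2010) allows this. She moves her own reading of a symbol into an internal name space, accepts the trigger, and connects the two readings by bridging axioms such as $\mathit{Article}\sqsubseteq\mathit{Article}'$. The renaming is *uniform*: it affects all occurrences of the symbol.

Özçep (2016) tested such operators against the iteration postulates of Darwiche and Pearl (1997). For literal triggers only the second postulate fails. For complex triggers each of the four can fail. He argues informally that plausible operators fulfilling the third and fourth postulates would have to abandon uniformity. He also points to the limited expressiveness of the bridging axioms, and suggests making use of the reinterpretation history.

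We keep uniformity and ask what the bridging axioms must then look like. The difficulty is that a bridging axiom acts in both directions. It passes old knowledge to the new vocabulary, but it also passes the trigger back to the old one. Since no axiom is ever deleted, this second effect is permanent.

For Boolean ontologies, a short *guard* on each bridging axiom removes the second effect. The resulting operator fulfills all four postulates and agrees with a weak reinterpretation operator on the first step. For Boolean ABoxes it needs only clauses with three literals.

The lower bounds apply to all uniform operators that fulfill the relevant postulates, whatever their access to the history and to auxiliary symbols. They use no complexity assumption. Over twenty concept symbols, clauses with two literals do not suffice, and neither do Horn axioms of any length. With quantified concepts, no bound on the length in terms of the vocabulary is possible. These obstacles already arise for two literal triggers.

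Sect. 2 fixes the terminology and Sect. 3 defines the operators. Sect. 4 states the postulates and the results. Related work and a conclusion follow, and the proofs are in the appendix.

## 2 Terminology and Logical Preliminaries

The *public vocabulary* $\mathcal V$ is a finite set of concept symbols, role symbols and constants $a_1,\dots,a_k$, with $k\ge1$. All other symbols are *internal*. Axioms are read as first-order sentences. We write $O\equiv^{\mathcal V}O'$ if $O$ and $O'$ have the same equality-free consequences over $\mathcal V$. The negative results use only consequences that are Boolean combinations of assertions.

*Initial ontologies* and *triggers* are finite, consistent, equality-free sets of axioms over $\mathcal V$. A *run* starts from an initial ontology $O_0$ and forms $O_t=O_{t-1}\circ T_t$ for triggers $T_1,T_2,\dots$

A *ground atom* has the form $A(a)$ or $R(a,b)$, and $N$ is the number of ground atoms over $\mathcal V$. A *ground valuation* assigns truth values to these atoms and is identified with a set of $N$ literals. A *type* is a conjunction containing exactly one of $A$ and $\neg A$ for each public concept symbol $A$.

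A *Boolean ABox* is a finite set of Boolean combinations of ground atoms. A *Boolean ontology* may also contain inclusions between concepts built with $\sqcap,\sqcup,\neg$. Propositional knowledge bases are a special case.

Let $\Gamma$ be a set of Boolean relations that contains $\{0\}$ and $\{1\}$. A *$\Gamma$-axiom* is either

- an identity between constants, or
- an equality-free prenex sentence whose matrix is a conjunction of constraints $S(\alpha_1,\dots,\alpha_r)$, with $S\in\Gamma$ and atoms $\alpha_i$.

$\Gamma$ is *Schaefer* if all its relations are closed under one and the same of four coordinatewise operations: conjunction, disjunction, ternary majority, and $x\oplus y\oplus z$. We use two facts due to Schaefer (1978).

**(S1)** A relation has one of these closure properties iff it is definable by, respectively, Horn clauses, dual Horn clauses, clauses with at most two literals (Krom clauses), or linear equations modulo 2 (the affine case).

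**(S2)** If $\Gamma$ is not Schaefer, every Boolean relation is a projection of a finite conjunction of $\Gamma$-constraints.

The Krom case includes all DL-Lite$_R$ axioms. The Horn case includes all $\mathcal{EL}$ inclusions and all equality-free existential rules.

## 3 Reinterpretation Operators

The following definition covers all operators of Özçep (2016).

**Definition 1.** An operator $\circ$ is *uniform* if every step has the form
$$O\circ T=O\sigma\cup T\cup B .$$
The substitution $\sigma$ replaces some public symbols by distinct new internal symbols, and $B$ is a set of sentences, the *bridging axioms*. Both may depend on the whole run so far, and $B$ may contain new auxiliary symbols. The *record* of a run is its sequence of pairs $(\sigma,B)$.

The new names are fixed in advance for each step, so $\sigma$ is described by $|\mathcal V|$ bits. Every uniform operator fulfills Özçep's postulates (Preservation) and (Reconstruction). For the first, compose the substitutions. For the second, map each renamed symbol back to its original.

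Let $\mathcal B$ be the set of *simple bridging axioms* $P\sqsubseteq P'$ and $P'\sqsubseteq P$, where $P$ ranges over the public concept and role symbols. Fix an enumeration $X_1=\mathcal B,\dots,X_m=\emptyset$ of the subsets of $\mathcal B$ in which every set precedes its proper subsets. Let $O'$ be $O$ with its public concept and role symbols replaced by new primed copies. Put
$$O\otimes T=O'\cup T\cup X_i$$
for the first $i$ that gives a consistent set. This is Özçep's weak operator, with a maximum based selection function and without reinterpretation of constants.

**Example 1** (after Özçep 2016). Let $O=\{A(b)\}$, and let the triggers be $A(a)$ and then $\neg A(a)$. The first step makes $A$ and $A'$ equivalent, so $A'(a)$ now follows. The second step loses $A(b)$, although revising $O$ directly by $\neg A(a)$ keeps it. Making the public $A$ equivalent to the first copy $A'$ is no remedy, because $A'(a)$ cannot be retracted.

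A guard lets the public vocabulary ignore the bridge whenever it agrees with one selected model of the intended result.

**Definition 2.** Let $Y$ be a set of simple bridging axioms and $w$ a ground valuation. Let $C_w$ be the disjunction of the $k$ types that $w$ assigns to the constants. The set $G(Y,w)$ of *guarded bridging axioms* consists of

- the clauses $\ell\vee\neg\alpha\vee\beta$, for each literal $\ell\in w$ and each ground instance $\alpha\to\beta$ of an axiom of $Y$;
- the inclusions $D\sqsubseteq E\sqcup C_w$, for each concept inclusion $D\sqsubseteq E$ in $Y$.

Each guarded axiom is a consequence of a simple one.

Let $\mathcal V^0,\mathcal V^1,\dots$ be disjoint internal copies of the public concept and role symbols. For $X\subseteq\mathcal B$, let $X^j$ be $X$ with each $P'$ replaced by $P^j\in\mathcal V^j$.

**Definition 3.** Let $O_t$ have the internal vocabulary $\mathcal V^0\cup\dots\cup\mathcal V^{t-1}$, and let $\sigma$ rename the public concept and role symbols to $\mathcal V^t$. Let $Y$ be the first of the candidates
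$$\mathcal B^t,\ \mathcal B^{t-1},\ \dots,\ \mathcal B^1,\ X_1^0,\ \dots,\ X_m^0$$
for which $O_t\sigma\cup T\cup Y$ is consistent. Let $w$ be the first ground valuation, in a fixed order, that is consistent with this set. The *guarded reinterpretation operator* is
$$O_t\circledast T=O_t\sigma\cup T\cup G(Y,w).$$

**Example 2.** In Example 1, the first step chooses $Y=\mathcal B^0$ and $w=\{A(a),A(b)\}$. Given the trigger $A(a)$, the guarded clauses amount to
$$A(b)\vee\big((A(a)\leftrightarrow A^0(a))\wedge(A(b)\leftrightarrow A^0(b))\big).$$
Together with $A^0(b)$ this entails $A(b)$, but $A^0(a)$ remains undecided. The second step can therefore choose $\mathcal B^0$ again. Its result entails both $\neg A(a)$ and $A(b)$.

The operator needs no memory apart from the ontology and its internal vocabulary. It does rename even when there is no conflict. A function of $O$ and $T$ that returned $O\cup T$ in that case could not distinguish $\emptyset$ from $\{A(b)\}$ after the trigger $\{A(a),A(b)\}$. The postulates (Vacuity) and (RDP 2) below require this distinction when $\neg A(a)$ arrives next.

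## 4 Postulates for Iterated Reinterpretation

In the following, $O$ ranges over all ontologies that occur in runs, and $T,T_1,T_2$ range over triggers.

**(Consistency)** $O\circ T$ is consistent.

**(Vacuity)** If $O\cup T$ is consistent, then $O\circ T\equiv^{\mathcal V}O\cup T$.

**(RAGM 7/8)** If $(O\circ T_1)\cup T_2$ is consistent, then $O\circ(T_1\cup T_2)\equiv^{\mathcal V}(O\circ T_1)\cup T_2$.

**(RDP 1)** If $T_2\models T_1$, then $(O\circ T_1)\circ T_2\equiv^{\mathcal V}O\circ T_2$.

**(RDP 2)** If $T_1\cup T_2$ is inconsistent, then $(O\circ T_1)\circ T_2\equiv^{\mathcal V}O\circ T_2$.

**(RDP 3)** If $O\circ T_2\models T_1$, then $(O\circ T_1)\circ T_2\models T_1$.

**(RDP 4)** If $T_1\cup(O\circ T_2)$ is consistent, then so is $T_1\cup((O\circ T_1)\circ T_2)$.

The last five are Özçep's adaptations of the supplementary AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) and of the Darwiche–Pearl postulates. An operator is *adequate* on a class of ontologies if it fulfills all seven when initial ontologies and triggers come from that class.

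**Proposition 1.** *The operator $\circledast$ is uniform and adequate on Boolean ontologies. For every initial ontology $O$ we have $O\circledast T\equiv^{\mathcal V}O\otimes T$. The bridging axioms of a step contain $O(N^2)$ symbols. On Boolean ABoxes the guarded inclusions can be omitted, which leaves at most $2N^2$ clauses with three literals.*

Depending on the sign of the guard literal, these clauses are Horn or dual Horn. The next result shows that neither kind suffices alone and that three literals are necessary.

**Proposition 2.** *Let $\Gamma$ be a set of Boolean relations containing $\{0\}$ and $\{1\}$.*

1. *If $\Gamma$ is Schaefer and $\mathcal V$ has at least 20 concept symbols, no uniform operator whose bridging axioms are $\Gamma$-axioms fulfills both (Vacuity) and (RDP 2) on Boolean ABoxes. A violation occurs for an initial ontology $\{C(a)\}$ with quantifier-free $C$ and the triggers $P(a)$ and $\neg P(a)$.*
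2. *If $\Gamma$ is not Schaefer, then for every $\mathcal V$ some uniform operator is adequate on Boolean ontologies and uses as bridging axioms $O(N)$ $\Gamma$-axioms of bounded length per step. These contain auxiliary concept symbols.*

We turn to length. An operator *needs $s$ bits* on a family of runs if these runs have at least $2^s$ different records. In every prefix-free encoding, one of the records then has length at least $s$. The last part of the next result concerns a well-known strengthening of (RDP 3) and (RDP 4), the independence postulate (Booth and Meyer 2006; Jin and Thielscher 2007).

**(Ind)** If $T_1\cup(O\circ T_2)$ is consistent, then $(O\circ T_1)\circ T_2\models T_1$.

**Proposition 3.** *Let $\circ$ be a uniform operator with arbitrary first-order bridging axioms.*

1. *Let $t=2^d$ with $1\le d<N$. If $\circ$ fulfills (Vacuity) and (RDP 2) on Boolean ABoxes, it needs $(t-1)(N-d)-d$ bits on runs with $t$ triggers.*
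2. *Let $\mathcal V$ contain two concept symbols and one role symbol, and let $\circ$ fulfill (Vacuity) and (RDP 2) on $\mathcal{ALC}$ concept assertions. For every $n$, it needs $n-1$ bits on runs with an initial ontology $\{C(a)\}$ of length $O(n)$ and the triggers $P(a),\neg P(a)$.*
3. *If $\circ$ is adequate and fulfills (Ind) on Boolean ABoxes, it needs $2^{N-1}-1$ bits on runs with three triggers.*

The bound in part 2 is attained, up to a constant factor, by copying the input.

**Proposition 4.** *Some uniform operator is adequate on all equality-free first-order ontologies. Its bridging axioms in each step consist of a renamed copy of the initial ontology, simple bridging axioms, and some earlier triggers.*

| Input | Postulates | Restriction per step | Possible | Proposition |
|---|---|---|---|---|
| Boolean ontologies | all seven | guarded axioms | + | 1 |
| Boolean ontologies | all seven | $O(N)$ $\Gamma$-axioms, $\Gamma$ not Schaefer | + | 2.2 |
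| Boolean ABoxes | Vacuity, RDP 2 | $\Gamma$-axioms, $\Gamma$ Schaefer | – | 2.1 |
| Boolean ABoxes | Vacuity, RDP 2 | $o(N)$ bits | – | 3.1 |
| $\mathcal{ALC}$ | Vacuity, RDP 2 | sublinear in the input | – | 3.2 |
| $\mathcal{ALC}$ | all seven | linear in vocabulary and input | + | 4 |
| Boolean ABoxes | all seven, Ind | $o(2^N)$ bits | – | 3.3 |

*Table 1: Existence of uniform operators. A + entry holds for every vocabulary. A – entry means that the restriction cannot be met for all vocabularies and inputs.*

Among the seven postulates, the cost comes from (RDP 2). The others are fulfilled by the forgetful operator that adds all simple bridging axioms when this is consistent and none otherwise (compare Freund and Lehmann 2002, Proposition 12). Following Delgrande and Schaub, Özçep considers (RDP 2) defensible at most for simple triggers. Propositions 2.1 and 3.2 use it only for a literal followed by its negation.

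A step of $\circledast$ is determined by $Y$ and $w$, hence by $O(N+\log t)$ bits. By Proposition 3.1, spending about one ground valuation per step is unavoidable when $t$ is large and $\log t$ is small compared with $N$.

On the public vocabulary, $\circledast$ performs the natural revision of Boutilier (1996), starting from the plausibility order induced by $\otimes$. It inherits a known drawback: a trigger is discarded as soon as its result is contradicted. (Ind) was introduced to exclude this, and Proposition 3.3 gives its price. In that proof the second trigger can itself be exponentially long. Although it is already stored in the ontology, its content has to be supplied again in the record.

## 5 Related Work

Revision by renaming and maximizing equivalences is due to Delgrande and Schaub (2003), who observed that their operators violate all four iteration postulates. Eschenbach and Özçep (2010) developed reinterpretation for ontologies, and Özçep (2017) used it to represent classical one-step operators. The closest work is Özçep (2016). It studies fixed families of bridging axioms, whereas our lower bounds quantify over the bridging axioms as well as their selection. Our guarded inclusions have the shape of his axioms $A\sqsubseteq A'\sqcup C$, but $C$ now describes a model of the new ontology rather than an individual of the old one. Switching off clauses by an extra literal is also familiar from incremental SAT solving (Eén and Sörensson 2003).

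That natural revision fulfills the iteration postulates is known (Darwiche and Pearl 1997). The new part of Proposition 1 is its realization by renaming and short additions alone. Freund and Lehmann (2002) showed that the second postulate conflicts with AGM revision of belief sets. Here the internal vocabulary holds the additional state. Aravanis, Peppas, and Williams (2020) proved that the postulates conflict with relevance-sensitive revision, and we do not claim that $\circledast$ retains the conservativity of $\otimes$ after the first step.

Cadoli et al. (1999) study the size of revised knowledge bases, and Liberatore (2023) compares representations of doxastic states, including revision histories. In both, the stored representation may be chosen freely. In our setting the whole history is stored at no charge, and we measure what must be added to make the right sentences classical consequences.

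## 6 Conclusion

Uniform reinterpretation is compatible with all four iteration postulates. On Boolean ontologies it suffices to guard the simple bridging axioms and let them reach earlier copies of the vocabulary. In general, the bridging language cannot be a Schaefer language. In the worst case, quantified concepts force the receiver to restate information proportional to her initial ontology, and independence forces exponentially long bridging axioms.

One gap remains for long $\mathcal{ALC}$ runs. Proposition 4 gives quadratic total growth, while our lower bound is linear. We do not know whether linear total growth is possible with bridging axioms in $\mathcal{ALC}$ with role inclusions.

## Appendix: Proofs

### Proof of Proposition 1

A *world* is an interpretation of $\mathcal V$ with domain $\{1,2,\dots\}$ in which $a_i$ denotes $i$. Elements greater than $k$ are *unnamed*. Every consistent finite equality-free set of axioms with these constants has a model with this domain and these denotations. To obtain one, take a countable model and pull its relations back along a surjection that sends $i$ to the denotation of $a_i$. So consistency and entailment can be tested on such models.

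Let $[T]$ be the set of worlds satisfying $T$. For $X\subseteq\mathcal B$ and a set $K$ of worlds, let $X[K]$ be the set of worlds $J$ such that, for some $I\in K$, $X$ holds with primed symbols read in $I$ and public symbols in $J$. We use the same notation for sets of ground valuations, via the ground instances of $X$, and for sets of types, via the concept inclusions of $X$. Note that $\mathcal B[K]=K$, and that $\emptyset[K]$ contains all worlds if $K\neq\emptyset$.

Let $F$ be a set of ground valuations, and let $S$ be a set of types containing every type that a member of $F$ assigns to a constant. The *box* $\langle F,S\rangle$ is the set of worlds whose ground valuation is in $F$ and whose unnamed elements all have types in $S$. For Boolean $T$ the set $[T]$ is a box, with $S$ the set of types allowed by the inclusions of $T$. Moreover,
$$\langle F,S\rangle\cap\langle F',S'\rangle=\langle F\cap F',S\cap S'\rangle,\qquad X[\langle F,S\rangle]=\langle X[F],X[S]\rangle .$$
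For the second equation, note that $I$ can be chosen separately on the ground atoms and on the type of each unnamed element. On role pairs involving an unnamed element, $I$ can copy $J$.

**Lemma 1.** *Let $K=\langle F,S\rangle$, let $T$ be Boolean, and let $w$ be the ground valuation of a world in $K^+=X[K]\cap[T]$. Call $I\in K$ and $J\in[T]$ linked if together they satisfy $G(X,w)$. Then every $I\in K$ is linked to some $J$, and the worlds $J$ linked to some $I$ are exactly those of $K^+$.*

**Proof.** Let $J^*$ be a world with ground valuation $w$ in which every unnamed element has the type of $a_1$. Since $K^+$ is a box, $J^*\in K^+\subseteq[T]$. In $J^*$ all literals of $w$ hold and every element belongs to $C_w$. So $J^*$ is linked to every $I\in K$.

Each $J\in K^+$ is linked to some $I$, because $X\models G(X,w)$.

Conversely, let $J$ be linked to $I$. Either $J$ has the ground valuation $w$, or some $\ell\in w$ is false in $J$ and hence all ground instances of $X$ hold. In both cases the ground valuation of $J$ lies in $X[F]$. An unnamed element either belongs to $C_w$ in $J$ or satisfies all concept inclusions of $X$. In both cases its type in $J$ lies in $X[S]$. Thus $J\in X[K]\cap[T]$. $\square$

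A model of $O_t$ is a tuple of worlds $(J_0,\dots,J_t)$, where $J_i$ interprets $\mathcal V^i$ for $i<t$ and $J_t$ interprets $\mathcal V$. Let $K_i$ be the set of $i$-th components of such models. We show by induction that each $K_i$ is a nonempty box that later steps leave unchanged.

Initially $K_0=[O_0]$. In the step from $O_t$ with trigger $T$, a candidate $X^j$ is consistent with $O_t\sigma\cup T$ iff $X[K_j]$ meets $[T]$. The last candidate always qualifies, so $Y=X^j$ and $w$ exist. The models of $O_{t+1}$ are the models of $O_t$ extended by a world linked to $J_j$. By Lemma 1 every model of $O_t$ extends, so $K_0,\dots,K_t$ are unchanged. By the same lemma $K_{t+1}=X[K_j]\cap[T]$, a nonempty box.

The public worlds of $O_t\circledast T$ are therefore $f(T)=L\cap[T]$, where $L$ is the first member of the list
$$K_t,\ \dots,\ K_1,\ X_1[K_0],\ \dots,\ X_m[K_0]\tag{1}$$
that meets $[T]$. The step puts $f(T)$ at the front of this list.

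(Consistency) is immediate. (Vacuity) holds because the list starts with $K_t$, also when $t=0$. For $t=0$, the set $f(T)$ is also the set of public worlds of $O_0\otimes T$.

Let $f'$ be the corresponding function after the trigger $T_1$. There are two cases.

- Suppose $f(T_1)\cap[T_2]=\emptyset$. Then $f'(T_2)=f(T_2)$, so (RDP 1) to (RDP 4) hold. The premise of (RAGM 7/8) is false.
- Otherwise the premise of (RDP 2) is false, and $f'(T_2)=f(T_1)\cap[T_2]$. This is a nonempty subset of $[T_1]$, which gives (RDP 3) and (RDP 4). The first member of (1) meeting $[T_1]$ is also the first meeting $[T_1\cup T_2]$. Hence $f(T_1\cup T_2)=f(T_1)\cap[T_2]$, which gives (RAGM 7/8) and (RDP 1).

$Y$ has at most $2N$ ground instances and at most $2N$ concept inclusions. The valuation $w$ has $N$ literals, and $C_w$ has length $O(N)$. This gives the size bounds. On Boolean ABoxes all boxes that occur allow every type, so Lemma 1 holds without the guarded inclusions. $\square$

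### Proof of Proposition 2

**Proof of 1.** Suppose such an operator exists. Fix a constant $a$ and $n=20$ concept symbols, one of which is $P$. Let $\Omega=\{0,1\}^n$ be the set of their valuations at $a$, and let $H\subseteq\Omega$ be the half where $P(a)$ is true.

For $Z\subseteq\Omega$ meeting both $H$ and $\Omega\setminus H$, let $O_Z=\{C_Z(a)\}$ say that the valuation lies in $Z$. Apply the triggers $P(a)$ and $\neg P(a)$, obtaining the record $(\sigma_1,B_1),(\sigma_2,B_2)$. Put
$$M_1=\{P(a)\}\cup B_1,\qquad M_2=M_1\sigma_2\cup\{\neg P(a)\}\cup B_2,$$
and let $\tau_1=\sigma_1$ and $\tau_2=\sigma_1\sigma_2$. The result of step $i$ is $O_Z\tau_i\cup M_i$.

Let $R_i\subseteq\Omega\times\Omega$ contain $(x,y)$ iff some model of $M_i$ gives the $n$ atoms renamed by $\tau_i$ the values $x$ and the $n$ public atoms the values $y$. Write $R[Z]$ for the image of $Z$ under $R$. Then
$$R_1[Z]=Z\cap H,\qquad R_2[Z]=Z\setminus H,\qquad \operatorname{dom}R_2\subseteq\operatorname{dom}R_1 .\tag{2}$$
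The first equation is (Vacuity). The second follows from (RDP 2) and (Vacuity). The inclusion holds because $M_2\supseteq M_1\sigma_2$.

Both relations are closed under the operation that preserves $\Gamma$. To see this, replace identified constants in $M_i$ and in the $2n$ observed atoms by common representatives, drop the identities, and Skolemize. By Herbrand's theorem, $R_i$ is a projection, possibly with repeated coordinates, of the solution set of a set of ground $\Gamma$-constraints. Solution sets and their projections inherit the closure property.

*Conjunction.* Identify a valuation with its set of true symbols. On eight of the symbols form a graph consisting of a path $Q_1,P,Q_2$ and a disjoint 5-cycle. Let $Z$ consist of $\emptyset$ and the seven edges. The intersection of two members of $Z$ lies outside $Z$ iff they are *adjacent*, that is, distinct edges with a common vertex.

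For $i=1,2$ let $U_i=\{x\in Z\mid(x,\{P,Q_i\})\in R_1\}$. By (2), both sets are nonempty and their union is $Z\cap\operatorname{dom}R_1$. If $x_1\in U_1$ and $x_2\in U_2$, then $(x_1\cap x_2,\{P\})\in R_1$. As $\{P\}\notin R_1[Z]$, the sets $x_1$ and $x_2$ are adjacent. In particular, $\emptyset\notin U_i$.

Two distinct members of $U_i$ would be adjacent to a common edge, so they would be disjoint edges of the cycle. Closure would then give $\emptyset\in U_i$. Hence $U_i=\{x_i\}$, and (2) yields
$$Z\setminus H=R_2[\{x_1\}]\cup R_2[\{x_2\}].$$
Each set on the right lies in $Z$ and is closed under intersection, so it contains no adjacent edges. Two such sets cannot cover the edges of a 5-cycle.

*Disjunction.* Exchange the truth values throughout the previous case. This also reverses the order of the two triggers.

For the other two cases we need a lemma.

**Lemma 2.** *Let $D\subseteq\Omega$ and $R\subseteq\Omega\times\Omega$. Suppose $R[Z]=Z\cap D$ for at least $2^{|\Omega|-s}$ sets $Z\subseteq\Omega$. Then there is a set $E$ of at most $6s$ points such that, for all $x,y\notin E$, we have $(x,y)\in R$ iff $x=y\in D$.*

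**Proof.** Call these sets $Z$ good. Choose a maximal family of disjoint pairs $\{x,y\}$ with $x\ne y$ and $(x,y)\in R$. Let it have $q$ members and union $E_1$. For good $Z$, $x\in Z$ implies $y\in Z$. So $2^{-s}\le(3/4)^q$, which gives $|E_1|=2q\le5s$. By maximality, $R$ relates no two distinct points outside $E_1$.

Let $E_2$ be the set of points $y\notin E_1$ for which exactly one of $(y,y)\in R$ and $y\in D$ holds. If only the first holds, $y$ lies in no good set. If only the second holds, then for good $Z$ we have $y\in Z$ iff $y\in R[Z\cap E_1]$. So a good $Z$ is determined by $Z\setminus E_2$, and $|E_2|\le s$. Take $E=E_1\cup E_2$. $\square$

There are $8n^2$ clauses with one literal or with two literals on distinct variables among $2n$ variables. An affine relation on these variables is given by $2n+1$ equations of $2n+1$ bits each. By (S1), in either remaining case there are at most $2^{8n^2}$ possibilities for each $R_i$.

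At least half of all sets $Z$ meet both $H$ and its complement. Hence a single pair $(R_1,R_2)$ satisfies (2) for at least $2^{|\Omega|-s}$ sets $Z$, where $s=16n^2+1$. Apply Lemma 2 to $(R_1,H)$ and to $(R_2,\Omega\setminus H)$, and let $E$ be the union of the two exceptional sets. Then
$$|E|\le12s=76812<2^{n-3}.$$

Among the $2^{n-1}$ disjoint pairs of points that differ only at $P$, choose a pair $\{x,x^*\}$ avoiding $E$, with $x\notin H$. Then $(x,x)\in R_2$, so $(x,z)\in R_1$ for some $z$. Since $x\notin H\cup E$, we have $z\in E$. Thus $z\notin\{x,x^*\}$, and $z$ differs from $x$ at some coordinate $i$ other than $P$.

It remains to find two distinct points outside $E$ that are related by $R_1$, contradicting Lemma 2.

*Majority.* $H$ splits into $2^{n-2}$ pairs of points that differ only at $i$. Choose such a pair $\{u,v\}$ avoiding $E$, with $u_i=x_i$ and $v_i=z_i$. The pairs $(x,z),(u,u),(v,v)$ lie in $R_1$, and so does their majority $(u,v)$.

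*Ternary sum.* Fix $u\in H\setminus E$. Since $3|E|<|H|$, there is $v\in H$ such that $v$, $x\oplus u\oplus v$ and $z\oplus u\oplus v$ all avoid $E$. The last two points are distinct. They are related by $R_1$, as the sum of $(x,z),(u,u),(v,v)$ shows.

**Proof of 2.** $G(Y,w)$ is equivalent to $\varphi\wedge\forall x\,\psi(x)$. Here $\varphi$ says that all literals of $w$ hold or all ground instances of $Y$ hold. The formula $\psi(x)$ says that $x$ belongs to $C_w$ or satisfies all concept inclusions of $Y$. Both are quantifier-free and have length $O(N)$.

Write them with connectives of arity at most two and apply the translation of Tseitin (1968). Each subformula receives a new concept symbol $E$, used as $E(a_1)$ in $\varphi$ and as $E(x)$ in $\psi$. This gives $O(N)$ constraints on at most three atoms each. By (S2), each can be replaced by a bounded number of $\Gamma$-constraints, with further new concept symbols for the projected variables. Take universal closures.

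An interpretation satisfies $G(Y,w)$ iff it can be expanded to a model of these $\Gamma$-axioms. The new symbols occur in no other step, so the proof of Proposition 1 applies unchanged. $\square$

### Proof of Proposition 3

**Lemma 3.** *Let $\circ$ be uniform and fulfill (Vacuity) and (RDP 2). Let $T_1,\dots,T_t$ be pairwise inconsistent triggers. For each $i$, let $F_i$ be a set of $q$ consistent, pairwise inconsistent sentences over $\mathcal V$ that entail $T_i$. Consider the runs with these triggers and with initial ontologies $\{\varphi_1\vee\dots\vee\varphi_t\}$, where $\varphi_i\in F_i$. They have at least $q^{t-1}/t$ different records.*

**Proof.** Use (RDP 2) to remove $T_{i-1},\dots,T_1$ in this order, and then use (Vacuity). This gives $O_i\equiv^{\mathcal V}O_0\circ T_i\equiv^{\mathcal V}\{\varphi_i\}$. In particular, $O_t$ is consistent.

Let $\tau_i=\sigma_{i+1}\cdots\sigma_t$. Since $O_i\tau_i\subseteq O_t$, we have $O_t\models\varphi_i\tau_i$ for $1\le i\le t$. For each run, choose a model $I$ of $O_t$ and an index $j$ with $I\models\varphi_j\tau_0$.

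We claim that the record, $j$ and $\varphi_j$ determine $(\varphi_1,\dots,\varphi_t)$. Let $(\psi_1,\dots,\psi_t)$ have the same record, with $\psi_j=\varphi_j$. The two final ontologies differ only in the renamed initial axiom, and $I$ satisfies both versions of it. So $I$ is a model of both ontologies, and $I\models(\varphi_i\wedge\psi_i)\tau_i$ for every $i$. Then $\varphi_i\wedge\psi_i$ is consistent, so $\varphi_i=\psi_i$.

Thus at most $tq$ of the $q^t$ runs share a record. $\square$

**Proof of 1.** Let the $T_i$ be the $2^d$ valuations of $d$ fixed ground atoms. Let $F_i$ consist of the $2^{N-d}$ ground valuations extending $T_i$, written as conjunctions. Apply Lemma 3.

**Proof of 2.** For binary words define $C_\varepsilon=\top$ and
$$C_{1u}=\exists R.\top\sqcap\forall R.(A\sqcap C_u),\qquad C_{0u}=\exists R.\top\sqcap\forall R.(\neg A\sqcap C_u).$$
Each $C_u$ is satisfied at the start of a suitably labeled $R$-path. Distinct words of equal length give disjoint concepts, by induction on their common prefix.

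Apply Lemma 3 with $t=2$ and $q=2^n$ to the triggers $P(a),\neg P(a)$ and the sets
$$F_1=\{(P\sqcap C_u)(a)\mid u\in\{0,1\}^n\},\qquad F_2=\{(\neg P\sqcap C_u)(a)\mid u\in\{0,1\}^n\}.$$
Each initial ontology can be written as one concept assertion of length $O(n)$.

**Proof of 3.** Fix a ground atom $\alpha$, and let $\varphi$ be a satisfiable Boolean combination of the other $N-1$ ground atoms. Consider the run
$$O_0=\emptyset,\qquad T_1=\{\alpha\},\qquad T_2=\{\alpha\vee\varphi\},\qquad T_3=\{\neg\alpha\}.$$

By (RDP 2) and (Vacuity), $O_1\circ T_3\equiv^{\mathcal V}T_3$, which is consistent with $T_2$. So (Ind) gives $O_3\models T_2$. Put $U=T_2\cup T_3$. As $O_3$ is consistent, (RAGM 7/8), (RDP 1), (RDP 2) and (Vacuity) give, in this order,
$$O_3\equiv^{\mathcal V}O_2\circ U\equiv^{\mathcal V}O_1\circ U\equiv^{\mathcal V}O_0\circ U\equiv^{\mathcal V}\{\neg\alpha\wedge\varphi\}.$$

On the other hand, $O_2\models\alpha$ by (Vacuity). Hence $O_2$ is logically equivalent to $O_1\sigma_2\cup\{\alpha\}\cup B_2$, which depends on $\varphi$ only through the record. So the record determines $O_3$, and therefore $\varphi$, up to equivalence. There are $2^{2^{N-1}}-1\ge2^{2^{N-1}-1}$ inequivalent choices of $\varphi$. $\square$

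### Proof of Proposition 4

Put $K_0=[O_0]$ and define $K_{t+1}=f(T_{t+1})$ by the list (1). By induction, $K_{t+1}$ is the intersection of some $X[K_0]$ with $[T_{t+1}]$ and with the sets $[T_i]$ of some earlier triggers.

Let $\sigma$ rename all public concept and role symbols. Let $B$ consist of those earlier triggers, a copy of $O_0$ over new concept and role symbols, and the axioms $X$ between this copy and $\mathcal V$. The public worlds of $T_{t+1}\cup B$ are exactly $K_{t+1}$. This set of axioms shares only constants with the consistent set $O_t\sigma$, so $K_{t+1}$ is also the set of public worlds of $O_{t+1}$. The verification of the postulates after (1) did not use boxes and applies unchanged. $\square$
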